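\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumitem,hyperref}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Entropy of Cooperation in Threshold Public Projects\\ with Private Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How likely is a group to fund a public project when nobody knows how much the others care about it? And how much can a sponsor help? We study these questions in the pivotal participation game of Chen, Tao and Yu. Endowments are public, indivisible and heterogeneous. Reward levels are private and are drawn independently from arbitrary known priors.

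We show that the answer is governed by one number $D$, the value of a relative-entropy minimization problem determined by the game and the sponsor's budget. No Bayesian incentive compatible mechanism that builds the project at its threshold size $\tau$, and respects the budget on average when it builds, succeeds with probability above $\exp(-D)$. We also give a version for projects that overshoot the threshold. We then construct an exactly incentive compatible mechanism that attains this bound in the following sense. If every endowment is $o(\tau)$, the mechanism never exceeds the budget by more than $o(\tau)$. Its success probability tends to one when $D\to0$ and is at least $\exp(-(1+o(1))D)$ when $D\to\infty$. It uses no side payments or binding pledges by the agents, and it runs in expected polynomial time for finite priors. Finally, we evaluate $D$ for uniform and power-law priors.
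\end{abstract}

\section{Introduction}

Suppose that a nature reserve can be created only if enough landowners give up their plots. The plots differ in size, none can be split, and everybody enjoys the reserve once it exists. A sponsor can cover part of the cost, but does not know which owners care about the reserve. An owner who admits to caring risks being the one who is asked to give. With what probability can the reserve be created? What should the sponsor do?

Chen, Tao and Yu~\cite{CTY} introduced the \emph{pivotal participation game} to study such projects under complete information. They proved that deciding whether a cooperative equilibrium exists is NP-complete, and they found interventions whose cost is optimal up to the largest endowment. They left open the case in which the parameters are private and may be misreported.

We treat private reward levels, keeping endowments public. Privacy changes the nature of the problem. An agent will admit to a high reward level only if this makes the project more likely, so a mechanism may have to cancel projects that the group could afford. The question is how much cancellation is unavoidable. We assume independent known priors, but no symmetry, regularity or moment conditions.

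We first define the \emph{entropy of cooperation} $D(r)$. A mechanism gives each agent some influence over success, so success carries information about her reward level. The number $D(r)$ is the least total information that is compatible with incentives and with raising contributions $r$ on average. It is the value of a convex program in which a single linear constraint links the agents. Let $\tau$ be the threshold. If the project is built at size $\tau$, and the sponsor pays $\delta$ on average when it is built, then the success probability $p$ satisfies
\[
\ln(1/p)\ \ge\ D(\tau-\delta).
\]
Theorem~\ref{thm:upper} proves this, together with a version for any bound on the size of the project.

Our main result is the converse (Theorem~\ref{thm:main}). Let $\bar e$ be the largest endowment. For every integer $k\ge10$ and every target $t\le\min\{\tau,(1-6/k)r\}$, we give an incentive compatible mechanism that raises between $t-k^6\bar e$ and $t$ \emph{every time it builds the project}, and for which
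\[
\ln(1/p)\ \le\ (1+11/k)\,D(r)+13k^{3/2}\sqrt{D(r)}+2/k .
\]
No constant depends on the number of agents or on the priors. Each project of size $\tau$ that the mechanism builds is a cooperative equilibrium of the complete-information game. For small endowments, the two bounds give a zero--one law and the exact exponent of the best success probability, up to a negligible change in the budget (Corollary~\ref{cor:law}). When $D$ is of constant order, they determine the probability only up to a constant factor.

We also evaluate $D$ in two scenarios. For reward levels uniform on $(0,\mu_i)$, and under conditions that keep the endowments from binding, $D(\tau)\sim3/(2\sum_i\mu_i^2)$. For values with a common power-law tail of index $\alpha<2$ and endowments $1\le e_i=o(\tau)$, the critical threshold has order $(\sum_ie_i^{1-\alpha/2})^{2/(2+\alpha)}$.

\paragraph{Related works.}
Participation games with identical agents go back to Palfrey and Rosenthal~\cite{PR}. The closest work on private information is by Battaglini and Palfrey~\cite{BP}. They study honest and obedient mechanisms for $n$ ex ante identical agents with equal contributions, and show that success has limiting probability one or zero according to whether the threshold grows more slowly or more quickly than $n^{2/3}$. Their exponent is the case $\alpha=1$, $e_i=1$ of the formula above. Their mechanism needs no sponsor, while ours needs a small top-up. In return, our theorems cover all endowments and all independent priors.

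With monetary transfers, Mailath and Postlewaite~\cite{MP} show that provision fails in large economies when the cost is proportional to $n$, and Hellwig~\cite{Hel} shows that it succeeds when the cost is fixed. Xi and Xie~\cite{XX} locate the boundary at $\sqrt n$ under moment conditions, by normal approximation. Al-Najjar and Smorodinsky~\cite{AS} bound the total influence of independent agents. Gopalan, Nisan and Roughgarden~\cite{GNR} show that the exact optimal revenue of a public project is \#P-hard to compute, which is a reason to seek an approximate characterization.

Several of our tools are borrowed. The impossibility proof uses the standard superadditivity of relative entropy; He, Sandomirskiy and Tamuz~\cite{HST} use inequalities of this kind to limit the informativeness of independent signals. Our mechanism combines single-agent solutions sequentially, in the spirit of Alaei~\cite{Ala}, and caps a likelihood ratio, as in the classical case of the substate theorem~\cite{JRS}. Bernoulli factories were brought to mechanism design by Dughmi et al.~\cite{DHKN}. The additional step here is to cancel every underfunded outcome without changing any agent's incentives.

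\section{Model}\label{sec:model}

There are $n$ agents and a threshold $\tau>0$. Agent $i$ has an indivisible endowment $e_i>0$ and a reward level $m_i\in(0,1)$. Write $e(S)=\sum_{i\in S}e_i$ and $\bar e=\max_ie_i$. If the agents in $S$ contribute and the sponsor invests $\delta\ge0$, agent $i$ has utility
\[
e_i\one[i\notin S]+m_iY,\qquad\text{where } Y=(e(S)+\delta)\,\one[e(S)+\delta\ge\tau].
\]
The project \emph{succeeds} if $Y>0$. By~\cite{CTY}, a successful $S$ is a Nash equilibrium under the investment $\delta$ exactly when
\begin{equation}\label{eq:valid}
\max\{\tau,e_i/m_i\}\le e(S)+\delta<\tau+e_i\qquad\text{for all }i\in S.
\end{equation}
We then call $(S,\delta)$ \emph{valid}.

In our setting $m_i$ is agent $i$'s private \emph{type}. The types are independent, and their priors are known. A \emph{mechanism} collects confidential reports and \emph{calls} a random set $S$ of agents. Each agent then decides freely whether to contribute. The sponsor commits to a rule for its investment, which may depend on the reports, on the mechanism's coins, and on who contributes. This includes both external investments and matching funds.

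A mechanism is \emph{incentive compatible} if it is a Bayes--Nash equilibrium to report truthfully and to contribute exactly when called. A deviating agent may both lie and disobey. By the revelation principle~\cite{Mye82}, this also covers the equilibria of other forms of communication before the game. As usual, we may discard a set of types of probability zero from the type and report spaces.

The \emph{success probability} of an incentive compatible mechanism is $p=\Pr[Y>0]$. Its \emph{cost} is the expected investment conditional on success. It has \emph{size at most $H$} if $Y\le H$ always holds in equilibrium. By~\eqref{eq:valid}, a valid pair with $S\ne\emptyset$ has $Y<\tau+\bar e$, so the main case of interest is $H$ close to $\tau$. We fix $H\ge\tau$ throughout.

\section{Incentives and the Entropy of Cooperation}

Call a type $m$ of agent $i$ \emph{willing} if $mH\ge e_i$, and put $w_i(m)=\max\{1,mH/e_i\}$. We drop the index $i$ when the agent is clear.

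\begin{definition}\label{def:menu}
A \emph{menu} for agent $i$ is a pair $(L,b)$ of nonnegative measurable functions of her type such that
\begin{enumerate}[label=(M\arabic*)]
\item $\E[L]=1$, and $b=0$ on unwilling types;
\item $w(m)L(m)-b(m)\ge w(m)L(\hat m)-b(\hat m)$ for all types $m,\hat m$;
\item $b\le L$.
\end{enumerate}
Its \emph{revenue} is $e_i\E[b]$ and its \emph{entropy} is $\E[L\ln L]$. The \emph{entropy of cooperation} $D(r)=D_H(r)$ is the infimum of the total entropy of $n$ menus, one per agent, with total revenue at least $r$. It is $\infty$ if there are no such menus.
\end{definition}

One should read $pL(m)$ as the probability of success after the report $m$, and $pb(m)$ as the probability of being called. We refer to $(L(m),b(m))$ as the \emph{option} of type $m$. The entropy equals $\E[\phi(L)]$, where $\phi(x)=x\ln x-x+1$ is convex and nonnegative. The constraints are linear and allow the trivial menu $(1,0)$. Hence $D$ is convex and nondecreasing, with $D(0)=0$. Adding two instances of (M2) gives
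\begin{equation}\label{eq:mono}
L(m')>L(m)\ \Longrightarrow\ w(m')\ge w(m).
\end{equation}

\begin{example}
Let the types be known and $H=\tau$. Then $L=1$. Thus $D(r)=0$ if the agents with $e_i/m_i\le\tau$ own at least $r$, and $D(r)=\infty$ otherwise. This recovers the condition for cooperation that~\cite{CTY} give for games with low endowment-to-reward ratios.
\end{example}

A mechanism that overshoots the threshold, or wastes contributions on failed projects, may give rise to a pair that violates (M3). The next proposition repairs such a pair.

\begin{proposition}\label{prop:pool}
Let $(L,c)$ be nonnegative functions satisfying (M1), (M2) and $wL-c\ge0$. There is a menu $(L',b')$ with $\E[\phi(L')]\le\E[\phi(L)]$ and $\E[b']\ge\E[\min\{L,c\}]$.
\end{proposition}
\begin{proof}
Let $A=\{c>L\}$. If $A$ is null, we discard it and are done. Otherwise we pool the types in $A$, and possibly others, at one option $(\ell,\ell)$.

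Put $h=(wL-c)/(w-1)$ where $w>1$, and $h=\infty$ where $w=1$. A type weakly prefers $(\ell,\ell)$ to her old option if $h\le\ell$, and weakly prefers her old option if $h\ge\ell$. On $A$ we have $w>1$ and $h<L$. Outside $A$ we have $h\ge L$.

Let $\theta=1$ on $A\cup\{h<\ell\}$, let $\theta=\theta_0\in[0,1]$ on $\{h=\ell\}\setminus A$, and let $\theta=0$ elsewhere. The quantity $\E[\theta(\ell-L)]$ is nonpositive at $\ell=0$, is nondecreasing in $\ell$, and tends to infinity. Varying $\theta_0$ fills its jumps. Choose $\ell$ and $\theta_0$ to make it zero, and set
\[
L'=\theta\ell+(1-\theta)L,\qquad b'=\theta\ell+(1-\theta)c .
\]
Then (M1) and (M3) hold. Since $\ell=\E[\theta L]/\E[\theta]$, Jensen's inequality gives the entropy bound. Also $\E[b']=\E[\theta L+(1-\theta)c]\ge\E[\min\{L,c\}]$.

Every new option is a mixture of $(\ell,\ell)$ and old options of types outside $A$. So (M2) holds for types outside $A$, and for types in $A$ with $L\le\ell$. Finally, let $m'\in A$ have $L(m')>\ell$. Since $\ell$ is an average, some $m_0$ has $\theta(m_0)>0$ and $L(m_0)\le\ell$. Then $h(m_0)\le\ell$, and $w(m')\ge w(m_0)>1$ by~\eqref{eq:mono}. For $m\notin A$, (M2) for $m_0$ gives
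\[
\ell\ \ge\ L(m)+\frac{L(m)-c(m)}{w(m_0)-1}\ \ge\ L(m)+\frac{L(m)-c(m)}{w(m')-1}.
\]
Thus $m'$ weakly prefers $(\ell,\ell)$ to the old option of $m$, which proves (M2).
\end{proof}

We will use the Gibbs inequality: if $Z\ge0$ and $\E[Z]=1$, then
\begin{equation}\label{eq:gibbs}
\E[Zg]\le\E[Z\ln Z]+\ln\E[\exp g].
\end{equation}

\begin{theorem}\label{thm:upper}
Every incentive compatible mechanism of size at most $H$ and cost at most $\delta\le\tau$ has success probability
\[
p\le\frac H\tau\exp\bigl(-D_H(\tau-\delta)\bigr).
\]
\end{theorem}
\begin{proof}
Assume $p>0$, and let $\bar Y=\E[Y]\ge p\tau$. Define
\[
L_i(m)=\frac{\E[Y\mid m_i=m]}{\bar Y},\qquad c_i(m)=\frac{H\Pr[i\in S\mid m_i=m]}{\bar Y}.
\]
Fix a type $m$ and let $x=mH/e_i$. Measure her expected utility in excess of $e_i$, in units of $e_i\bar Y/H$. Reporting $\hat m$ and obeying gives $xL_i(\hat m)-c_i(\hat m)$. Reporting $\hat m$ and never contributing gives at least
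\[
\max\{0,\ x(L_i(\hat m)-c_i(\hat m))\},
\]
because refusing changes the outcome only when she is called, and then lowers $Y$ by at most $H$.

If $x\ge1$, these two deviations give (M2) and $w_iL_i-c_i\ge0$ at $m$. If $x<1$, the second deviation with $\hat m=m$ forces $c_i(m)=0$, and with general $\hat m$ it gives (M2). So Proposition~\ref{prop:pool} applies to each $(L_i,c_i)$.

Both $L_i(m)$ and $c_i(m)$ are at least $\tau\Pr[i\in S,\,Y>0\mid m_i=m]/\bar Y$. The resulting menus therefore have total revenue at least
\[
\frac{\tau\,\E[e(S)\one[Y>0]]}{\bar Y}\ \ge\ \frac{\tau(\bar Y-p\delta)}{\bar Y}\ \ge\ \tau-\delta .
\]
Apply~\eqref{eq:gibbs} with $Z=Y/\bar Y$ and $g=\sum_i\ln L_i(m_i)$. Independence gives $\E[\exp g]=1$. Hence
\[
D_H(\tau-\delta)\le\sum_i\E[L_i\ln L_i]=\E[Zg]\le\E[Z\ln Z]\le\ln\frac{H}{p\tau}.\qedhere
\]
\end{proof}

We now evaluate $D$ in two scenarios. In both, $H=\tau$, and we describe a type by her \emph{value} $v_i=m_i\tau$. The lower bounds come from Myerson's envelope argument~\cite{Mye81}.

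\begin{proposition}\label{prop:dual}
Suppose each $v_i$ has a positive density $f_i$ on an interval $(0,x_i)$. Let $g_i(v)=v-\Pr[v<v_i<x_i]/f_i(v)$ for $v<x_i$, and $g_i(v)=e_i$ otherwise. Then $\E[g_i]=e_i\Pr[v_i\ge x_i]$, and for every $\lambda\ge0$,
\[
D(r)\ge\lambda r-\sum_i\ln\E[\exp(\lambda g_i)].
\]
\end{proposition}
\begin{proof}
For any menu, (M1)--(M3) imply that $U(v)=vL(v)-e_ib(v)$ is nonnegative and is at least $vL(\hat v)-e_ib(\hat v)$ for every $\hat v$. So $U$ is convex with subgradient $L$, and $U(v)\ge\int_0^vL$ for $v<x_i$. Thus $e_ib(v)\le vL(v)-\int_0^vL$ below $x_i$, and $e_ib\le e_iL$ elsewhere. Exchanging the order of integration gives $e_i\E[b]\le\E[Lg_i]$. The same exchange with $L=1$ gives the mean of $g_i$. Now apply~\eqref{eq:gibbs} with $Z=L$ and $g=\lambda g_i$, and sum over the agents.
\end{proof}

\subsection{Uniform Reward Levels}

\begin{proposition}\label{prop:uniform}
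Let $H=\tau$, let $m_i$ be uniform on $(0,\mu_i)$ with $\mu_i\le1$, and put $Q=\sum_i\mu_i^2$. Fix $\beta\in(0,2]$. Then $D(\beta\tau)\ge3\beta^2/(2Q)$. This bound is tight up to a factor $1+o(1)$ along any sequence of games with
\[
\max_i\frac{\mu_i}{Q}\to0,\qquad\max_i\frac{e_i}{\mu_i\tau}\to0,\qquad e_i\ge\frac{7\tau\mu_i^2}{Q}\ \text{ for all }i.
\]
\end{proposition}
\begin{proof}
Take $x_i=\mu_i\tau$ in Proposition~\ref{prop:dual}. Then $g_i$ is uniform on $(-x_i,x_i)$, so $\ln\E[\exp(\lambda g_i)]\le\lambda^2x_i^2/6$. Optimizing over $\lambda$ gives the lower bound.

For tightness, put $\bar v_i=\max\{v_i,e_i\}$ and take
\[
L_i=1+2\lambda(\bar v_i-\E[\bar v_i]),\qquad e_ib_i=\lambda(\bar v_i^2-e_i^2).
\]
Condition (M1) is clear, and (M2) holds because $2\bar v_iy-y^2$ is maximized at $y=\bar v_i$. The total revenue is $(1+o(1))\lambda\tau^2Q/3$, which equals $\beta\tau$ for some $\lambda=(3+o(1))\beta/(\tau Q)$. Then $L_i\to1$ uniformly and $b_i\le6/7+o(1)$, so these are eventually menus. Their total entropy is $(1+o(1))\sum_i\operatorname{Var}(L_i)/2=(1+o(1))\lambda^2\tau^2Q/6$, as required.
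\end{proof}

\subsection{Heavy-Tailed Reward Levels}

\begin{proposition}\label{prop:power}
Fix $\alpha\in(0,2)$. Let $H=\tau$, let every $e_i\ge1$, and let $v_i=\min\{X_i,\tau/2\}$, where $\Pr[X_i>x]=(1+x)^{-\alpha}$. Put $A=\sum_ie_i^{1-\alpha/2}$. There is a constant $C_\alpha$ such that, for all $\lambda\in[4\bar e/\tau^2,1/\bar e]$,
\[
D(r)\le\lambda r\ \text{ if }0\le r\le\tfrac14\lambda^{\alpha/2}A,\qquad D(r)\ge\lambda\bigl(r-C_\alpha\lambda^{\alpha/2}A\bigr)\ \text{ for all }r.
\]
\end{proposition}
\begin{proof}
Let $x_i=\sqrt{e_i/\lambda}\in[e_i,\tau/2]$ and $q_i=\Pr[v_i\ge x_i]\in[x_i^{-\alpha}/4,x_i^{-\alpha}]$. Note that $\sum_ie_ix_i^{-\alpha}=\lambda^{\alpha/2}A$. Take
\[
b_i=\one[v_i\ge x_i],\qquad L_i=1+\sqrt{\lambda e_i}\,(b_i-q_i).
\]
This is a menu, since $\sqrt{\lambda e_i}=e_i/x_i\le1$. Its revenue is $e_iq_i$. Its entropy is at most $\lambda e_iq_i$, since $\phi(x)\le(x-1)^2$. Mixing with the trivial menus gives the first claim.

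For the second claim, use Proposition~\ref{prop:dual} with the same $x_i$. Below $x_i$ we have $|g_i(v)|\le(1+1/\alpha)(1+v)$. Since $\lambda x_i\le1$, it follows that $|\lambda g_i|=O(1)$ and $\E[g_i^2]=O(x_i^{2-\alpha})$, with constants depending only on $\alpha$. Hence
\[
\ln\E[\exp(\lambda g_i)]\le\lambda e_iq_i+O(\lambda^2x_i^{2-\alpha})=O(\lambda e_ix_i^{-\alpha}).
\]
Summing over $i$ finishes the proof.
\end{proof}

In these menus a volunteer's influence is proportional to the square root of her endowment. This is the pricing rule of quadratic voting~\cite{LW}.

\section{Interventions}

We now show that the bound of Theorem~\ref{thm:upper} can essentially be attained. That bound only requires the sponsor to meet the budget on average, whereas our mechanism controls the investment in every realization.

\begin{theorem}\label{thm:main}
Let $k\ge10$ be an integer, let $r>0$ have $D=D_H(r)<\infty$, and let $0\le t\le\min\{\tau,(1-6/k)r\}$. There is an incentive compatible mechanism with the following properties.
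\begin{enumerate}
\item It either calls nobody and invests nothing, or calls a set $S$ with $t-k^6\bar e\le e(S)\le t$ and invests $H-e(S)$.
\item Its success probability satisfies $\ln(1/p)\le(1+11/k)D+13k^{3/2}\sqrt D+2/k$.
\item If $H=\tau$, the investment is unconditional once announced, and every successful outcome is valid. If $H>\tau$, the investment is withdrawn if a called agent refuses.
\end{enumerate}
For finitely supported priors and rational data, the mechanism can be constructed and run in expected time polynomial in $k$ and the input size.
\end{theorem}

A first attempt is to build the project with probability proportional to $\prod_iL_i(m_i)$, and to call agent $i$ with probability $b_i/L_i$. This gives every agent exactly her menu. However, the product can be far larger than $\exp D$, and the contributions can miss the target. Simply cancelling those outcomes would change the incentives.

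We split the agents into blocks, and switch off the rest of a block once its product or its contributions are large enough. An agent does not affect whether she is switched off, so incentives survive. Each block now has a small chance of falling short. We reweight the outcomes so that no two blocks fall short together, without changing the distribution of any one block. With $k$ blocks, the shortfall is then at most about a $1/k$ fraction of the target. We raise it in the same way from a smaller group of agents, and repeat.

\subsection{Bounded Menus}

First we limit the influence of any one agent.

\begin{proposition}\label{prop:trunc}
Suppose some menus have total revenue at least $r>0$ and total entropy at most $D>0$. Let $\sigma=k\bar eD/r$ and $T=\sigma+3\sqrt\sigma$. There are menus with total revenue at least $(1-2/k)r$ and total entropy at most $D$ such that, for every $i$,
\[
L_i\le\exp T\qquad\text{and}\qquad\E[L_i\ln^2L_i]\le(2+T)\,\E[\phi(L_i)].
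\]
\end{proposition}
\begin{proof}
For all $x\ge0$ we have
\begin{equation}\label{eq:phi}
x\ln^2x\le(2+\max\{0,\ln x\})\,\phi(x).
\end{equation}
Indeed, with $y=\ln x$, this reads $\exp(-y)\ge(2-y)/(2+y)$ for $y\ge0$, and $\exp(-y)\ge1-y+y^2/2$ for $y\le0$. So the last claim follows from $L_i\le\exp T$.

Replace every menu of entropy above $\sigma$ by the trivial menu. There are at most $D/\sigma$ of them, each with revenue at most $\bar e$, so we lose at most $r/k$.

Let $K=\exp(\sigma+\sqrt{2\sigma})$, and consider a remaining menu for which $A=\{L>K\}$ is nonempty. Give all types in $A$ the option $(K,b^*)$, where
\[
b^*=\sup_{m\notin A}\bigl[b(m)+w(m)(K-L(m))\bigr]\ge0 .
\]
No type outside $A$ strictly prefers this option to her own. Let $m'\in A$ and $m,\hat m\notin A$. By (M2) for $m$, we have $b(m')>b(m)$, so $m'$ is willing. Using (M2) for $m$ again, together with (M3) and~\eqref{eq:mono},
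\begin{align*}
b(m)+w(m)(K-L(m))&\le b(m')-w(m)(L(m')-K)\le K,\\
b(m)+w(m)(K-L(m))&\le b(\hat m)+w(m)(K-L(\hat m))\le b(\hat m)+w(m')(K-L(\hat m)).
\end{align*}
The first line gives $b^*\le K$. The second shows that $m'$ weakly prefers $(K,b^*)$ to the option of $\hat m$. By~\eqref{eq:phi}, $\phi(x)\ge\sigma x$ for $x>K$. So the total revenue lost is at most $\bar e\sum_i\E[L_i\one[L_i>K]]\le\bar eD/\sigma=r/k$.

It remains to restore the mean. Let $a=\E[\max\{L-K,0\}]$ and $L'=\min\{L,K\}+a$. Adding a nonnegative constant preserves (M2) and (M3), so we obtain a menu. Pinsker's inequality gives $a\le\sqrt{\sigma/2}$, and hence $L'\le K\exp(a)\le\exp T$. If $a=0$, the entropy is unchanged. Otherwise convexity gives
\[
\E[\phi(L)]-\E[\phi(L')]\ge\E[(L-L')\ln L']\ge0 .
\]
The last step holds because $L-L'$ has mean zero, and both factors are nondecreasing functions of $L$.
\end{proof}

\subsection{The Mechanism}

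In this subsection we start from menus with total revenue at least $r$ and total entropy at most some $D>0$. We will take $D$ slightly above $D_H(r)$ at the end. Apply Proposition~\ref{prop:trunc}, and let $r_i$ and $D_i$ be the revenue and entropy of agent $i$'s new menu. Put $r'=\sum_ir_i\ge(1-2/k)r$.

\paragraph{Stages and blocks.}
Let $u_s=t(2/k)^s$, and let $J\ge0$ be the least integer with $u_J<k^6\bar e$. If $J=0$, the mechanism that calls nobody and always invests $H$ proves the theorem. Assume $J\ge1$.

There are $J$ stages $s=0,\ldots,J-1$, each with $k$ blocks. Sort the agents with $r_i>0$ by increasing $D_i/r_i$. Using this order, fill the blocks of stage $J-1$, then those of stage $J-2$, and so on. Close a block of stage $s$ as soon as its revenue reaches $(k+1)u_s/k^2$. Agents left over are ignored.

Since $r_i\le\bar e\le u_s/k^2$, stage $s$ uses revenue at most $(1+2/k)u_s$. So stages $s,\ldots,J-1$ together use at most
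\[
\frac{1+2/k}{1-2/k}\,u_s\le(2/k)^s\,r',
\]
where we used $(1-6/k)(1+2/k)\le(1-2/k)^2$. The case $s=0$ shows that we do not run out of agents. These stages form a prefix of the sorted order, so their share of the entropy is at most their share of the revenue. In particular,
\begin{equation}\label{eq:decay}
\sum_{i\text{ in stage }s}D_i\le(2/k)^sD .
\end{equation}
Give each block $B$ of stage $s$ the cap
\[
C_B=\exp\Bigl(x_s+\sum_{i\in B}D_i\Bigr),\qquad\text{where }x_s=2\sqrt{k(4/k)^s(2+T)D}.
\]

\paragraph{Records and bad blocks.}
A \emph{record} for agent $i$ is a pair $(\tilde m_i,z_i)$ consisting of a type and a bit. Let $\nu_i$ be the following distribution on records. Draw $\tilde m_i$ with density $L_i$ relative to the prior, and set $z_i=1$ with probability $b_i(\tilde m_i)/L_i(\tilde m_i)$. We read $0/0$ as $0$.

Given records for its members, a block $B$ of stage $s$ is \emph{bad} if $\sum_{i\in B}e_iz_i<u_s/k$, or if the product of the $L_i(\tilde m_i)$ over some prefix of $B$ exceeds $C_B$. Let $\eta_B$ be the probability that $B$ is bad when the records are drawn independently from the $\nu_i$.

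\begin{proposition}\label{prop:rare}
The sum of $\eta_B$ over all blocks of all stages is at most $1/k$.
\end{proposition}
\begin{proof}
Let $B$ be a block of stage $s$. The sum $\sum_{i\in B}e_iz_i$ has mean $R\ge(k+1)u_s/k^2$ and variance at most $\bar eR$. By Chebyshev's inequality, it is below $u_s/k$ with probability at most $(k+1)^2\bar e/R\le(k+1)k^2\bar e/u_s$. Since $\sum_{s<J}\bar e/u_s\le1.25/k^6$, these probabilities add up to at most $1.25(k+1)/k^3\le1/(2k)$.

Under $\nu_i$, the variable $\ln L_i(\tilde m_i)$ has mean $D_i\ge0$ and variance at most $(2+T)D_i$. By Kolmogorov's maximal inequality, some prefix product exceeds $C_B$ with probability at most $(2+T)\sum_{i\in B}D_i/x_s^2$. By~\eqref{eq:decay}, the sum over the blocks of stage $s$ is at most $2^{-s}/(4k)$. The sum over all stages is at most $1/(2k)$.
\end{proof}

Define the weight of stage $s$ by
\begin{equation}\label{eq:psi}
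\Psi_s=\begin{cases}
1-\sum_{B\text{ in stage }s}\eta_B&\text{if no block of the stage is bad},\\
1-\eta_B&\text{if $B$ is its only bad block},\\
0&\text{if it has two or more bad blocks}.
\end{cases}
\end{equation}
By Proposition~\ref{prop:rare}, $\Psi_s\in[0,1]$. The key property is that no single block can affect its mean.

\begin{proposition}\label{prop:flat}
Fix arbitrary records in one block $B$ of stage $s$, and draw all other records independently from the $\nu_i$. Then $\Psi_s$ has mean $\pi_s:=\prod_{B'\text{ in stage }s}(1-\eta_{B'})$.
\end{proposition}
\begin{proof}
Let $P=\prod_{B'\ne B}(1-\eta_{B'})$, where $B'$ ranges over stage $s$. If $B$ is bad, the mean is $P(1-\eta_B)=\pi_s$. Otherwise it is
\[
P\Bigl(1-\sum_{B'}\eta_{B'}\Bigr)+\sum_{B'\ne B}\frac{P\eta_{B'}}{1-\eta_{B'}}(1-\eta_{B'})=P(1-\eta_B)=\pi_s .\qedhere
\]
\end{proof}

\begin{algorithm}[htb]
\caption{Mechanism for the pivotal participation game with private rewards}
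\label{alg:main}
\textbf{Input}: reports $\hat m_1,\ldots,\hat m_n$\\
\textbf{Output}: a set of called agents and an investment
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$
\FOR{$s=0,\ldots,J-1$}
\STATE set the quota $q\gets(t-e(S))/k$
\FOR{each block $B$ of stage $s$}
\STATE $\Lambda_B\gets1$
\FOR{each $i\in B$, in order}
\IF{$\Lambda_B\le C_B$ and $e(S\cap B)+\bar e\le q$}
\STATE declare $i$ \emph{active}; set $\tilde m_i\gets\hat m_i$ and $\Lambda_B\gets\Lambda_BL_i(\hat m_i)$
\STATE with probability $b_i(\hat m_i)/L_i(\hat m_i)$, set $z_i\gets1$ and add $i$ to $S$; otherwise set $z_i\gets0$
\ELSE
\STATE ignore $\hat m_i$ and draw $(\tilde m_i,z_i)$ from $\nu_i$
\ENDIF
\ENDFOR
\ENDFOR
\ENDFOR
\STATE with probability $\prod_s\Psi_s\cdot\prod_B\bigl(\Lambda_B/(C_B\exp T)\bigr)$, \textbf{return} $(S,H-e(S))$
\STATE otherwise \textbf{return} $(\emptyset,0)$
\end{algorithmic}
\end{algorithm}

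The mechanism is Algorithm~\ref{alg:main}. Only its output is announced. We always have $\Lambda_B\le C_B\exp T$, so the probability of building is at most one. The record of an inactive agent is simulated, and serves only to decide whether her block is bad. This is why $\eta_B$ does not depend on the quota.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Contributions.} No block exceeds its quota, so $e(S)\le t$ throughout. Suppose the project is built. Then every stage has at most one bad block. We show by induction that $t-e(S)\le u_s$ at the start of stage $s$. This holds for $s=0$. If it holds for $s$, then $q\le u_s/k$.

In a block that is not bad, the test $\Lambda_B\le C_B$ never fails. Either the quota test fails at some point, and the block raises more than $q-\bar e$, or all its members are active, and it raises at least $u_s/k\ge q$. So after the stage,
\[
t-e(S)\le q+k\bar e\le2u_s/k=u_{s+1}.
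\]
At the end, $t-e(S)\le u_J<k^6\bar e$.

\emph{Interim probabilities.} Fix an agent $i$ in a block $B$ of stage $s$. Let her report $\hat m$, and let the others report truthfully. Weight each run of the loops by $\prod_{B'}\Lambda_{B'}$, which is the product of the $L_j(\hat m_j)$ over the active agents.

Consider an agent $j\ne i$, given all earlier records. If she is inactive, her record has distribution $\nu_j$. If she is active, her type is independent of the past, and the weight $L_j(m_j)$ again turns the distribution of her record into $\nu_j$. So in every weighted expectation we may integrate her record against $\nu_j$. The same holds for $i$ when she is inactive. When $i$ is active, her record has total weight $L_i(\hat m)$, of which $b_i(\hat m)$ lies on $z_i=1$.

Whether $i$ is active depends only on the records of earlier stages and of earlier members of $B$. First integrate out the later stages and the other blocks of stage $s$. By Proposition~\ref{prop:flat}, this replaces $\prod_{s'\ge s}\Psi_{s'}$ by the constant $\prod_{s'\ge s}\pi_{s'}$, whatever the records in $B$ are. Define
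\[
p=\prod_{B'}\frac{1-\eta_{B'}}{C_{B'}\exp T},\qquad
\gamma_i=\E_\nu\Bigl[\one[i\text{ is active}]\prod_{s'<s}\frac{\Psi_{s'}}{\pi_{s'}}\Bigr]\in[0,1].
\]
Here the first product is over all blocks, and $\E_\nu$ refers to independent records from the $\nu_j$. Neither number depends on $\hat m$. Integrating out the remaining records gives
\begin{equation}\label{eq:interim}
\Pr[\text{built}\mid\hat m]=p\bigl(1-\gamma_i+\gamma_iL_i(\hat m)\bigr),\qquad
\Pr[i\text{ is called}\mid\hat m]=p\gamma_ib_i(\hat m).
\end{equation}
In particular, the success probability is $p$.

\emph{Incentives.} Let agent $i$ have type $m$, and suppose the others obey. If she is not called, contributing raises $Y$ by at most $e_i$, which is unprofitable since $m<1$. If she is called, contributing gives her $mH$. Refusing gives her $e_i$, because the project then fails: the total is $\tau-e_i$ if $H=\tau$, and at most $t-e_i<\tau$ if the investment is withdrawn. So obeying a call is optimal exactly for willing types.

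Let $x=mH/e_i$. By~\eqref{eq:interim}, reporting $\hat m$ and then acting optimally gives expected utility
\[
e_i+e_ip\Bigl[x(1-\gamma_i)+\gamma_i\min\{x,1\}\bigl(w_i(m)L_i(\hat m)-b_i(\hat m)\bigr)\Bigr].
\]
By (M2), this is maximized at $\hat m=m$. By (M1), a truthful agent is called only if she is willing. Agents in no block are never called, and their reports are ignored. Hence the mechanism is incentive compatible. For $H=\tau$, every successful outcome satisfies~\eqref{eq:valid}.

\emph{Success probability.} Proposition~\ref{prop:rare} gives $-\sum_B\ln(1-\eta_B)\le1.2/k$. Therefore
\[
\ln(1/p)\le D+k\sum_sx_s+kJT+1.2/k .
\]
Let $N=r/(k^6\bar e)$. Since $J\ge1$, we have $N\ge1$ and $J\le1+\log_5N\le2\sqrt N$. Also $\sigma=D/(k^5N)$ and $2+T\le4+3\sigma$. Summing the geometric series,
\[
k\sum_sx_s\le6k^{3/2}\sqrt{(2+T)D}\le12k^{3/2}\sqrt D+10.4D/k .
\]
Moreover,
\[
kJT\le2k\sqrt N\,(\sigma+3\sqrt\sigma)\le2D/k^4+6\sqrt D/k^{3/2}.
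\]
Thus $\ln(1/p)\le(1+11/k)D+13k^{3/2}\sqrt D+1.2/k$. Taking $D$ close enough to $D_H(r)$ proves the stated bound.

\emph{Running time.} For finite priors, Definition~\ref{def:menu} minimizes a convex function over a rational polytope of polynomial size. So we can find exactly feasible rational menus whose entropy is within any inverse-polynomial error of the optimum. We replace the irrational constants in the construction by close rational upper bounds. The gap between $1.2/k$ and $2/k$ absorbs these errors.

The numbers $\eta_B$ need not be computed, since we only need a coin of bias $\Psi_s$ for each stage. Simulating the records of $B$ gives a coin of bias $\eta_B$. Simulating a uniformly random block of the stage gives a coin of bias $\eta=\frac1k\sum_B\eta_B$. Huber's Bernoulli factory~\cite{Hub} turns a coin of unknown bias $\eta$ with $k\eta\le1/2$ into a coin of bias exactly $k\eta$, using $O(k)$ flips in expectation. Taking complements gives every coin in~\eqref{eq:psi}.
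\end{proof}

\begin{remark}[Matching funds]
Let $H=\tau$ and $S\neq\emptyset$. The sponsor may instead announce the matching rate $\rho=\tau/e(S)-1$. The outcome and the cost are unchanged, and each called agent is still pivotal. The proof goes through if $(1+\rho)m_i<1$ for all types, which is the assumption made on matching funds in~\cite{CTY}.
\end{remark}

\subsection{When Cooperation Can Arise}

\begin{corollary}\label{cor:law}
Consider any sequence of games with $\bar e=o(\tau)$, size bounds $H=(1+o(1))\tau$ and budgets $\delta\in[0,\tau)$. Let $D=D_H(\tau-\delta)$. Every incentive compatible mechanism of size at most $H$ and cost at most $\delta$ has $p\le(1+o(1))\exp(-D)$. Conversely, if each $D$ is finite, there are incentive compatible mechanisms of size at most $H$ that never invest more than $\delta+o(\tau)$ and satisfy
\[
p\to1\ \text{ if }D\to0,\qquad p\ge\exp(-(1+o(1))D)\ \text{ if }D\to\infty .
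\]
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:upper}. For the second, apply Theorem~\ref{thm:main} with $r=\tau-\delta$ and $t=(1-6/k)r$. The investment is at most $\delta+(H-\tau)+6\tau/k+k^6\bar e$. Let $k\to\infty$ so slowly that $k^6\bar e=o(\tau)$ and $k^3\min\{D,1/D\}\to0$.
\end{proof}

\begin{example}[The price of privacy]
Let $e_i=1$ and $H=\tau=n/7$. Let each $m_i$ be uniform on $(0,\mu)$, where $n\mu\to\infty$. Almost all agents are willing, so under complete information a cooperative equilibrium exists with probability tending to one. Under private information, Proposition~\ref{prop:uniform} gives $D(\tau)\sim3/(2n\mu^2)$. If $\mu\sqrt n\to\infty$, an investment of $o(\tau)$ makes success almost certain. If $\mu\sqrt n\to0$, the best success probability attainable with such investments is $\exp\bigl(-(3+o(1))/(2n\mu^2)\bigr)$.
\end{example}

When there is slack in the required revenue, the sponsor's role is much smaller than $o(\tau)$ suggests.

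\begin{corollary}\label{cor:power}
Consider a sequence of games as in Proposition~\ref{prop:power}, with $\bar e=o(\tau)$. Let
\[
\tau^*=\Bigl(\sum_ie_i^{1-\alpha/2}\Bigr)^{2/(2+\alpha)}.
\]
If $\tau/\tau^*\to0$, then for any sequence $G\to\infty$ there are incentive compatible mechanisms of size $\tau$ that never invest more than $G\bar e$ and have $p\to1$. If $\tau/\tau^*\to\infty$, every incentive compatible mechanism of size $\tau$ and cost at most $\tau/2$ has $p\to0$.
\end{corollary}
\begin{proof}
Put $\lambda=\theta/\tau$, so that $\lambda^{\alpha/2}A=\tau\theta^{\alpha/2}(\tau^*/\tau)^{1+\alpha/2}$. Proposition~\ref{prop:power} applies for $\theta\in[4\bar e/\tau,\tau/\bar e]$.

In the first case, letting $\theta\to0$ slowly gives $D(2\tau)\le2\theta\to0$. Apply Theorem~\ref{thm:main} with $r=2\tau$, $t=\tau$, and $k\to\infty$ so slowly that $k^6\le G$ and $k^3\theta\to0$. In the second case, letting $\theta\to\infty$ slowly gives $D(\tau/2)\ge\theta/4\to\infty$. Apply Theorem~\ref{thm:upper}.
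\end{proof}

For $\alpha=1$, the critical threshold is $(\sum_i\sqrt{e_i})^{2/3}$. For every $\alpha$, the function $x^{1-\alpha/2}$ is concave. So in this scenario, among groups with the same number of agents and the same total endowment, equal endowments maximize $\tau^*$.

\section{Discussion and Conclusion}

With independent private reward levels and small public endowments, one convex program governs how often a group can cooperate. Its constraints involve only averages. Nevertheless, at a small extra cost, its value is attained in the exponent by a mechanism that controls the investment in every realization and relies only on voluntary, indivisible contributions.

Several questions remain. When $D$ stays bounded away from zero and infinity, Theorem~\ref{thm:main} with fixed $k$ gives the optimal success probability only up to a constant factor, at an extra cost of about $6\tau/k$. We do not determine the exact probability in that range. We also do not know whether the residual investment $k^6\bar e$ can be reduced to $\bar e$, the additive error under complete information in~\cite{CTY}. Our mechanism needs the priors, and it may have equilibria other than the truthful one. Finally, our analysis does not cover private endowments or correlated reward levels.

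\begin{thebibliography}{99}
\bibitem{Ala} S.~Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing}, 43(2), 2014.
\bibitem{AS} N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92(2), 2000.
\bibitem{BP} M.~Battaglini and T.~R. Palfrey. Organizing for collective action: Olson revisited. \emph{Journal of Political Economy}, 132:2881--2936, 2024.
\bibitem{CTY} Y.~Chen, B.~Tao, and F.-Y. Yu. Cooperation in threshold public projects with binary actions. In \emph{IJCAI}, 2021. arXiv:2105.08572.
\bibitem{DHKN} S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In \emph{STOC}, 2017.
\bibitem{GNR} P.~Gopalan, N.~Nisan, and T.~Roughgarden. Public projects, Boolean functions and the borders of Border's theorem. In \emph{EC}, 2015. arXiv:1504.07687.
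\bibitem{HST} K.~He, F.~Sandomirskiy, and O.~Tamuz. Private private information. arXiv:2112.14356, 2021.
\bibitem{Hel} M.~F. Hellwig. Public-good provision with many participants. \emph{Review of Economic Studies}, 70(3), 2003.
\bibitem{Hub} M.~Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing}, 25(4), 2016.
\bibitem{JRS} R.~Jain, J.~Radhakrishnan, and P.~Sen. Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. In \emph{FOCS}, 2002.
\bibitem{LW} S.~P. Lalley and E.~G. Weyl. Quadratic voting: How mechanism design can radicalize democracy. \emph{AEA Papers and Proceedings}, 108, 2018.
\bibitem{MP} G.~J. Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies}, 57(3), 1990.
\bibitem{Mye81} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
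\bibitem{Mye82} R.~B. Myerson. Optimal coordination mechanisms in generalized principal--agent problems. \emph{Journal of Mathematical Economics}, 10(1), 1982.
\bibitem{PR} T.~R. Palfrey and H.~Rosenthal. Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24(2), 1984.
\bibitem{XX} J.~Xi and H.~Xie. Strength in numbers: Robust mechanisms for public goods with many agents. arXiv:2101.02423, 2021.
\end{thebibliography}

\end{document}
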